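\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Complexity of Metric and Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel can be adapted to similarity and dissimilarity constraints by learning a linear transformation $G$ of its feature space. A standard regularizer for $W=G^TG$ is the LogDet divergence $D(W)$ from the identity, adopted largely for computational reasons. We prove that this divergence is the intrinsic cost of the problem. If similar and dissimilar pairs are separated by a relative margin $\gamma$, then the optimal number of online mistakes for learning an operator with the eigenvalues of $W$ is $(1+o(1))D(W)/(4\gamma^2)$ as $\gamma\to0$. One learner achieves this for all spectra at once. We also find the exact asymptotic VC dimension for every spectrum. It is governed by the distance of $G$ from the identity, and can be arbitrarily smaller than the mistake bound. For the class $\|G-I\|_F\le\rho$ it equals $\lfloor\rho^2/\gamma^2\rfloor$ at every margin, with no assumption on the norms of the data or the conditioning of $G$. The LogDet program attains the resulting minimax error rate without knowing $\rho$, and $\rho^2/\gamma^2$ training pairs always suffice as a basis for the learned kernel.
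\end{abstract}

\section{Introduction}
Nearest neighbor rules, clustering methods and retrieval systems all depend on the distance they are given. A common way to improve a distance is to collect pairs of objects known to be similar or dissimilar, and to look for a linear transformation $G$ under which the former are close and the latter are far apart.

Jain, Kulis, Davis and Dhillon~\cite{jkdd} showed how to do this in the feature space of a kernel, whose dimension may be infinite. They choose $W=G^TG$ by minimizing the LogDet divergence
\[
D(W)=\tr(W-I-\log W)
\]
subject to the constraints. The solution is the identity plus a correction of finite rank, and it defines a kernel on unseen points. They also showed that many other spectral losses can be kernelized. For large data sets they confined the correction to a small basis, whose selection they left as a problem.

This makes the task computable, but it does not say what the task costs. How many constraints are needed before the learned kernel is right on new points? Is LogDet the correct measure of complexity, or only a convenient one? How large must the basis be? Norm-based generalization bounds do not answer these questions. Suppose that the target multiplies squared distances along one unknown direction by a small $\lambda$. Informative pairs may then have length $\lambda^{-1/2}$, and the usual Frobenius bound is of order $\lambda^{-2}/\gamma^2$ at margin $\gamma$. We will see that the true cost is of order $1/\gamma^2$ for independent examples and $\log(1/\lambda)/\gamma^2$ online.

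In this paper we answer all three questions. Our main result (Theorem~\ref{thm:main}) concerns a learner who knows the eigenvalues of $W$ but not its eigenvectors. Let $\MB_\gamma$ be the optimal mistake bound for this problem and $\VC_\gamma$ its VC dimension. For every positive definite compact perturbation $W$ of the identity,
\begin{equation}\label{eq:intro}
\lim_{\gamma\to0}4\gamma^2\,\MB_\gamma=D(W),\qquad
\lim_{\gamma\to0}4\gamma^2\,\VC_\gamma=\sum_i(\sigma_i^+-\sigma_i^-)^2 .
\end{equation}
Here $\sigma_i^+\ge1$ and $\sigma_i^-\le1$ are the $i$-th largest and $i$-th smallest singular values of $G$. No regularizer or algorithm enters the definition of $\MB_\gamma$, so the first formula derives the LogDet divergence from the learning problem itself. The second limit lies within a factor of two of $\|W^{1/2}-I\|_F^2$, the squared Bures distance from $W$ to $I$.

The first part of the paper develops efficient algorithms and bounds at a fixed margin. We show that the class $\|G-I\|_F\le\rho$ has VC dimension exactly $\lfloor\rho^2/\gamma^2\rfloor$. The LogDet program trained on $n$ pairs has expected error at most $\rho^2/(\gamma^2(n+1))$, even if the target has infinite LogDet divergence. We then solve the basis selection problem with an optimal number of training pairs. The second part proves~\eqref{eq:intro}. We close with bounds for each spectrum at a fixed margin, consequences for other losses, and an extension to relative comparisons.

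\section{Related Work}
LogDet metric learning was introduced in~\cite{itml}, its transductive form was studied in~\cite{ksd}, and the two were connected in~\cite{itml,jkdd}. Online guarantees on bounded data are known in terms of the Frobenius norm~\cite{pola}, the von Neumann divergence~\cite{trw} and the LogDet divergence~\cite{itml,lego}. Log-determinant regularization also gives strong regret bounds for finite matrix prediction problems~\cite{christiano,mht}. That $D(W)$ can serve as an upper bound is therefore familiar. We know of no earlier result showing that it is necessary for each spectrum, or identifying the optimal constant.

Generalization bounds for Mahalanobis metrics appear in~\cite{cgy,vb,jmn}. The closest work in kernel space is by Tatli et al.~\cite{tatli}, who assume bounded features and a bound on the Frobenius or nuclear norm of $W$. Relative margins were studied for embeddings of $n$ fixed items by Alon et al.~\cite{aaefy}. Arvanitakis et al.~\cite{aclm} recently determined the VC dimension in that setting to be $\Theta(n/\gamma^2)$ when $\gamma$ is not too small. Theorem~\ref{thm:rel} replaces $n$ by $\|G-I\|_F^2$, which contains their upper bound and extends it to infinitely many items. Hu~\cite{hu} studies when a LogDet update of prescribed rank is globally optimal. Our question is how large a basis is needed.

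Several of our tools are borrowed. Bounding leave-one-out errors by Lagrange multipliers follows the analysis of support vector machines~\cite{vapnik}. The proof of the main theorem uses the online PCA procedure of~\cite{bgkl}, the Gaussian shift from PAC-Bayesian margin bounds~\cite{ls}, and a trace inequality of Rao~\cite{rao}. We prove the forms that we need.

\section{Learning with a Relative Margin via the LogDet Divergence}\label{sec:logdet}
We first set up the problem and analyze the multipliers of the LogDet program. We then turn to generalization, online learning and large data sets.

\subsection{Pairs, Margins and Mistakes}
Let the feature space $\HH$ be a real separable Hilbert space of infinite dimension. Our upper bounds hold for every kernel and also in finite dimension. Our lower bounds use the freedom to place data anywhere in $\HH$.

A pair of objects enters only through the difference $x\in\HH$ of its feature vectors. Its label is $y=+1$ if the pair is dissimilar and $y=-1$ if it is similar.

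\begin{definition}
Let $0<\gamma<1$. A bounded operator $W=G^TG$ \emph{realizes} $(x,y)$ with margin $\gamma$ if $y(\|Gx\|-1)\ge\gamma$. It \emph{errs} on $(x,y)$ if $y(x^TWx-1)\le0$. For a class $\mathcal W$ of operators:
\begin{itemize}
\item $\VC_\gamma(\mathcal W)$ is the largest size of a set all of whose labelings are realized by members of $\mathcal W$.
\item $\MB_\gamma(\mathcal W)$ is the least number of mistakes that a deterministic online learner can guarantee on sequences realized by a member of $\mathcal W$.
\end{itemize}
\end{definition}

These are the VC and Littlestone dimensions of a partial concept class~\cite{littlestone,ahhm}, and $\VC_\gamma\le\MB_\gamma$. The constraints $x^TWx\le u$ and $x^TWx\ge\ell$ of~\cite{jkdd} take this form after rescaling $x$, with $\gamma=(\sqrt\ell-\sqrt u)/(\sqrt\ell+\sqrt u)$. We place no bound on $\|x\|$. Similar pairs with $x=0$ have no effect and are ignored.

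Write
\[
f(z)=z-1-\log z,\qquad D(W)=\tr f(W),\qquad B(W)=\|W^{1/2}-I\|_F^2 .
\]
Since $|\|Ge\|-1|\le\|Ge-e\|$ for each unit eigenvector $e$ of $W$, the quantity $B(W)$ is the least value of $\|G-I\|_F^2$ over factorizations $W=G^TG$. We will use the elementary facts
\begin{equation}\label{eq:f}
f(s^2)=(s-1)^2+2f(s),\qquad f(1+z)\le z^2\ \ (z\ge-\tfrac12),\qquad f(1+z)\ge z^2/3\ \ (|z|\le\tfrac12).
\end{equation}
In particular $B\le D$, and $f(s^2)\le3(s-1)^2$ for $s\ge1/2$.

\subsection{The LogDet Program and the VC Dimension}
Given examples $(x_i,y_i)$, put $q_i=1+y_i\gamma$. For $C\in[1,\infty]$ consider
\begin{equation}\label{eq:prog}
\min_{W\succ0}\quad D(W)+C\gamma\sum_i\frac{\big(y_i(q_i-x_i^TWx_i)\big)_+}{q_i},
\end{equation}
where $W$ is the identity on the orthogonal complement of the examples. For $C=\infty$ this is the program of~\cite{jkdd} with $u=1-\gamma$ and $\ell=1+\gamma$. In that case we assume that the sample is realized with margin $\gamma$. A realizing operator meets the stricter thresholds $q_i^2$, so the program is strictly feasible.

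Let $W$ be the unique solution and $p_i=x_i^TWx_i$. The optimality conditions give multipliers $\alpha_i$ and \emph{weights} $\omega_i=y_i\alpha_iq_i/\gamma\in[0,C]$ such that
\begin{equation}\label{eq:kkt}
W^{-1}=I-\sum_i\alpha_ix_ix_i^T,\qquad
\omega_i>0\Rightarrow y_i(p_i-q_i)\le0,\qquad
\omega_i<C\Rightarrow y_i(p_i-q_i)\ge0 .
\end{equation}
For $C=\infty$ the multipliers maximize the dual objective
\[
F(\alpha)=\sum_i\alpha_iq_i+\log\det\Big(I-\sum_i\alpha_ix_ix_i^T\Big)
\]
over $y_i\alpha_i\ge0$, where $F=-\infty$ if the operator is not positive definite.

\begin{theorem}\label{thm:vc}
For all $\rho\ge0$ and $0<\gamma<1$,
\[
\VC_\gamma\{W:B(W)\le\rho^2\}=\lfloor\rho^2/\gamma^2\rfloor .
\]
\end{theorem}

The proof rests on a lemma showing that the multipliers of a LogDet solution are controlled by $B$ and not merely by $D$.

\begin{lemma}\label{lem:budget}
If $W\succ0$ and $W^{-1}=I-\sum_i\alpha_ix_ix_i^T$, then for every $G$,
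\[
\sum_i\alpha_i\big(\|Gx_i\|^2-x_i^TWx_i\big)\le\|G-I\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $e_j$ be an orthonormal eigenbasis of $W$ on the span of the $x_i$, with eigenvalues $w_j$, and let $s_j=\|Ge_j\|$. The left side is
\[
\tr\big((I-W^{-1})(G^TG-W)\big)=\sum_j\big(s_j^2+1-w_j-s_j^2/w_j\big)\le\sum_j(s_j-1)^2\le\sum_j\|Ge_j-e_j\|^2 .\qedhere
\]
\end{proof}

Define the hinge loss $h_G(x,y)=(y(q^2-\|Gx\|^2))_+/(\gamma q)$, where $q=1+y\gamma$. It vanishes exactly on the examples that $G^TG$ realizes. By~\eqref{eq:kkt} and the identity $y_i(q_i^2-q_i)=\gamma q_i$,
\[
\alpha_i(\|Gx_i\|^2-p_i)\ge\alpha_i(\|Gx_i\|^2-q_i)\ge\gamma^2\omega_i\big(1-h_G(x_i,y_i)\big).
\]
The lemma therefore gives, with the convention $\infty\cdot0=0$,
\begin{equation}\label{eq:budget}
\sum_i\omega_i\le\frac{\|G-I\|_F^2}{\gamma^2}+C\sum_ih_G(x_i,y_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
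Orthonormal vectors $e_1,\dots,e_N$ are shattered by the operators $G=I+\gamma\sum_iy_ie_ie_i^T$. This gives the lower bound.

Now suppose that $x_1,\dots,x_N$ are shattered, and take $C=\infty$. By~\eqref{eq:budget} it is enough to find a labeling for which every weight is at least $1$. Choose the labeling $y$ and the multipliers $\alpha$ together to maximize $F(\alpha)-\sum_if(q_i)$.

Fix $i$ and put $\pi=\alpha_i+1/p_i$. Replacing $\alpha_i$ by $a$ preserves positive definiteness exactly when $a<\pi$, and it multiplies the determinant by $p_i(\pi-a)$. Hence $(y_i,\alpha_i)$ maximizes
\begin{equation}\label{eq:coord}
aq-f(q)+\log(\pi-a),\qquad q=1+y\gamma,
\end{equation}
over $y=\pm1$ and $a<\pi$ with $ya\ge0$.

Ignore the sign condition for a moment. The maximum over $a$ is then $(\pi-1)q$, attained only at $a=\pi-1/q$. The best labels are therefore those with $y(\pi-1)\ge0$. For these, $ya=y(\pi-1)+\gamma/q\ge\gamma/q$, so the sign condition holds after all. Thus $y_i\alpha_i\ge\gamma/q_i$, which says that $\omega_i\ge1$.
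\end{proof}

\subsection{Generalizing to Unseen Data}
Let $\err$ be the probability that the solution of~\eqref{eq:prog} errs on a new example.

\begin{theorem}\label{thm:gen}
\begin{enumerate}
\item[(a)] For $n$ independent examples from any distribution, and $C=1$,
\[
\E\,\err\le\inf_G\Big\{\E\,h_G(x,y)+\frac{\|G-I\|_F^2}{\gamma^2(n+1)}\Big\}.
\]
\item[(b)] Suppose that $W^*$ realizes almost every example, and let $k=B(W^*)/\gamma^2$. For every $C\in[1,\infty]$ we have $\E\,\err\le k/(n+1)$, and $\err\le2k\log(2/\delta)/n$ with probability at least $1-\delta$.
\item[(c)] Suppose instead that we draw $n$ independent objects with class labels and train on all their pairs, and that $W^*$ realizes almost every pair. The expected error on a pair of two new objects is at most $12k/(n+2)$.
\end{enumerate}
\end{theorem}

We need to know that examples which cannot be predicted from the others carry weight. Write $\omega(T)=\sum_{i\in T}\omega_i$.

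\begin{lemma}\label{lem:delete}
Let $W'$ solve~\eqref{eq:prog} after a nonempty set $T$ of examples is deleted. If $W'$ errs on all of $T$, then $\omega(T)\ge1$. If it errs on some member of $T$, then $\omega(T)\ge1/3$.
\end{lemma}
\begin{proof}
We may assume that $\omega_i<C$ on $T$. Then $y_i(p_i-q_i)\ge0$ on $T$, with equality when $\omega_i>0$. Use primes for the reduced problem, put $\alpha_i'=0$ on $T$, and let
\[
J=\tr\big((W'^{-1}-W^{-1})(W-W')\big)=\sum_i(\alpha_i-\alpha_i')(p_i-p_i').
\]
For $i\notin T$, the inequality $\omega_i>\omega_i'$ implies $y_ip_i\le y_iq_i\le y_ip_i'$, and symmetrically. So these terms are nonpositive. For $i\in T$ put $r_i=p_i/p_i'$, and let $j\in T$ maximize $|1-1/r_j|$. Then
\[
J\le\gamma\,\omega(T)\,|1-1/r_j| .
\]
On the other hand, $J=\sum(\nu+1/\nu-2)$ over the eigenvalues $\nu$ of $W'^{-1}W$, and $r_j$ lies between the extreme eigenvalues. Hence $J\ge r_j+1/r_j-2=|r_j-1|\,|1-1/r_j|$.

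If $W'$ errs on $i\in T$, then $|r_i-1|\ge\gamma$. In particular $r_j\ne1$, and so $\gamma\,\omega(T)\ge|r_j-1|$. The first claim follows. For the second, $|1-1/r_j|\ge|1-1/r_i|\ge\gamma/(1+\gamma)$, which forces $|r_j-1|\ge\gamma/(1+2\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:delete}, the number of leave-one-out errors among $n+1$ examples is at most $\sum_i\omega_i$. Exchangeability and~\eqref{eq:budget} give (a) and the first claim of (b).

Call a set $T$ bad if the solution trained without $T$ errs on all of $T$. A sample realized by $W^*$ has at most $k^j$ bad sets of size $j$, by induction on $j$. Indeed, their number is at most
\[
\sum_{T\text{ bad},\,|T|=j}\omega(T)=\sum_i\omega_i\,\#\{T\text{ bad}:|T|=j,\ i\in T\},
\]
and $T\setminus\{i\}$ is bad in the sample without $i$. Applying this to $n+j$ examples gives
\[
\E\,\err^j\le k^j\Big/\binom{n+j}{j}\le j!\,(k/n)^j .
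\]
For $k>0$ we get $\E\exp(n\err/(2k))\le2$, and Markov's inequality completes (b).

For (c), train on $n+2$ objects and let $d_a$ be the total weight of the pairs containing object $a$. Then $\sum_ad_a\le2k$. If the solution trained without objects $a$ and $b$ errs on their pair, then $d_a+d_b\ge1/3$. The average of $d_a+d_b$ over pairs is at most $4k/(n+2)$, and exchangeability finishes the proof.
\end{proof}

The expected error in (b) is minimax optimal up to a constant when $n\ge k\ge2$. Take $N=\lfloor k\rfloor$ shattered vectors with random labels, and give mass $1/(n+1)$ to each except one. Each of these $N-1$ vectors is unseen with probability at least $1/e$, so every learner has expected error at least $(N-1)/(2e(n+1))$.

The dependence on $\delta$ can be improved by voting. Suppose that a symmetric learner makes at most $k$ leave-one-out errors on every realizable sample. Aden-Ali et al.~\cite{acsz} show that the majority of its outputs on the prefixes of lengths $n/4,\dots,n-1$ has error $O((k+\log(2/\delta))/n)$ with probability $1-\delta$. The program~\eqref{eq:prog} is such a learner.

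\subsection{Online Learning with Bregman Projections}
For comparison with Section~\ref{sec:spectrum}, we record what the standard projection argument gives. Let $u=(1-\gamma)^2$, $\ell=(1+\gamma)^2$ and $\theta=(\ell-u)/\log(\ell/u)$. This choice makes $f(u/\theta)=f(\ell/\theta)$, and we call the common value $s_\gamma$. It satisfies $s_\gamma\sim2\gamma^2$ as $\gamma\to0$. Also $s_\gamma\ge\gamma^2$, by~\eqref{eq:f} applied to $u/\theta$ if $\theta\ge1$ and to $\ell/\theta$ otherwise.

Start from $W=I$ and predict $+1$ exactly when $p=x^TWx>\theta$. After a mistake, let $c=\ell$ if $y=+1$ and $c=u$ otherwise, and subtract $(1/p-1/c)xx^T$ from $W^{-1}$.

\begin{theorem}\label{thm:online}
On a sequence realized by $W^*$ this learner makes at most $D(W^*)/s_\gamma$ mistakes. Moreover, $\MB_\gamma\{W:D(W)\le\Lambda\}=\lfloor\Lambda/s_\gamma\rfloor$.
\end{theorem}
\begin{proof}
We may work in the span of a finite sequence, since compressing $W^*$ does not increase $D$, by Jensen's inequality. The potential $D(W^{-1/2}W^*W^{-1/2})$ is nonnegative and starts at $D(W^*)$. A mistake lowers it by
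\[
(1/p-1/c)\,x^TW^*x+\log(p/c)\ge f(c/p)\ge s_\gamma .
\]
Conversely, $N$ vectors $\sqrt\theta\,e_i$ are shattered by diagonal operators with $N$ entries from $\{u/\theta,\ell/\theta\}$ and all other entries $1$. These have divergence $Ns_\gamma$.
\end{proof}

\subsection{Selecting a Basis for Large Data Sets}
Suppose that $W^{-1}=I-\sum_i\alpha_ix_ix_i^T$, and let $X$ have as columns the $x_i$ with $\alpha_i\ne0$. Restricting $\alpha$ to these indices, we have
\[
W=I+XMX^T,\qquad M=\big(\diag(\alpha)^{-1}-X^TX\big)^{-1}.
\]
This is an identity plus low-rank kernel whose basis consists of training pairs. Algorithm~\ref{alg} keeps the basis small by charging for each member.

\begin{algorithm}[t]
\caption{Bregman projections with pruning}\label{alg}
Put $\tau=\gamma/8$ and $H(\alpha)=F(\alpha)-4\tau^2|\supp\alpha|$. Throughout, $W=(I-\sum_i\alpha_ix_ix_i^T)^{-1}$ and $p_i=x_i^TWx_i$. There are two moves at index $i$:
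\begin{itemize}
\item \emph{projection}: $\alpha_i\gets\alpha_i+1/p_i-1/q_i$, available if the new value has sign $y_i$;
\item \emph{deletion}: $\alpha_i\gets0$.
\end{itemize}
Start from $\alpha=0$. While some move increases $H$ by at least $\tau^2$, make such a move, choosing $i\in\supp\alpha$ whenever possible. Return $W$.
\end{algorithm}

\begin{theorem}\label{thm:basis}
Let $n$ examples be realized by $W^*$ with margin $\gamma$, and let $k=B(W^*)/\gamma^2$.
\begin{enumerate}
\item[(a)] Some $W=I+XMX^T\succ0$, with a basis $X$ of at most $\lfloor k\rfloor$ training pairs, errs on no example. This number cannot be reduced in general.
\item[(b)] Let $\gamma\le1/2$ and $\eta=\gamma/(2+2\max_i\|x_i\|^2)$. Algorithm~\ref{alg} returns a basis of at most $16k$ pairs, with $y_i(x_i^TWx_i-1)\ge\gamma/3$ for all $i$. It makes at most $256k\log(1/\eta)$ moves, each costing $O(n(k+1))$ operations and kernel evaluations.
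\end{enumerate}
\end{theorem}
\begin{proof}
(a) Maximize $F(\alpha)-\sum_{i\in A}f(q_i)$ over sets $A$ and dual feasible $\alpha$ supported in $A$. Among the maximizers take $A$ as large as possible. With $\pi$ as in~\eqref{eq:coord}, leaving $i$ out of $A$ has value $\log\pi$. Including it with $a=\pi-1/q_i$ has value $(\pi-1)q_i$.

If $i\notin A$, then $\pi=1/p_i$. An error on $i$ would mean $y_i(\pi-1)\ge0$. Inclusion would then be feasible and worth $(\pi-1)q_i\ge\pi-1\ge\log\pi$, contrary to the choice of $A$.

If $i\in A$, then $\alpha_i\ne0$, so $p_i=q_i$ and $W$ does not err on $i$. If $y_i(\pi-1)<0$, then $\pi q_i$ lies strictly between $1$ and $q_i$, and leaving $i$ out gains $f(q_i)-f(\pi q_i)>0$. Hence $y_i(\pi-1)\ge0$, that is, $\omega_i\ge1$. Now~\eqref{eq:budget} for the sample $A$ gives $|A|\le k$. In the orthonormal example of Theorem~\ref{thm:vc}, every pair must be in the basis.

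(b) Put $z_i=\alpha_ip_i$. A projection increases $F$ by $f(q_i/p_i)$. A deletion in the support increases $H$ by $4\tau^2-z_i(q_i/p_i-1)-f(1+z_i)$, provided that $z_i>-1$.

Suppose that no move in the support gains $\tau^2$, and let $\alpha_i\ne0$. The projection at $i$ is available. Otherwise $0$ would lie between $\alpha_i$ and the maximizer of $F$ along this coordinate, and by concavity deletion would gain at least $4\tau^2$. So $f(q_i/p_i)<\tau^2$, whence $|q_i/p_i-1|<2\tau$. If $|z_i|\le\tau$, deletion would gain at least $\tau^2$, so $|z_i|>\tau$. Therefore
\[
\alpha_i(x_i^TW^*x_i-p_i)\ge|z_i|\,y_i(q_i^2/p_i-1)\ge\tau\gamma/2=\gamma^2/16 .
\]
By Lemma~\ref{lem:budget} the support has size at most $16k$. This applies at termination and just before any index is added, so the size never exceeds $16k+1$.

At termination, each $i$ with $y_i(p_i-q_i)<0$ has $f(q_i/p_i)<5\tau^2$. This gives $|q_i/p_i-1|<\gamma/2$, and hence $y_i(p_i-1)\ge\gamma/3$.

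To count moves, raise all eigenvalues of $W^*$ that are below $\eta\le1/4$ to $\eta$. The result $W'$ satisfies $W^*\preceq W'\preceq W^*+\eta I$, so it meets the thresholds $q_i$. An eigenvalue $\sigma^2$ of $W^*$ contributes to $D(W')$ at most $3(\sigma-1)^2$ if $\sigma\ge1/2$, and at most $\log(1/\eta)$ otherwise. By weak duality, $H\le F\le D(W')\le4B(W^*)\log(1/\eta)$. Since $H$ starts at $0$, the bound on moves follows. Each move is a rank-one update of $W$, which updates $M$ and all the $p_i$ within the stated cost.
\end{proof}

\section{The Complexity of an Arbitrary Spectrum}\label{sec:spectrum}
Theorems~\ref{thm:vc} and~\ref{thm:online} describe the hardest targets in a ball. They leave open the possibility that most targets are much easier than $B$ or $D$ suggests. We now fix the whole spectrum. This is the finest description of a target that is invariant under rotations of the feature space.

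\begin{definition}
A \emph{spectrum} is a sequence $\lambda=(\lambda_j)$ of positive numbers tending to $1$. The class $\OO(\lambda)$ consists of all operators $I+\sum_j(\lambda_j-1)v_jv_j^T$ with orthonormal $v_j$.
\end{definition}

List the numbers $\sqrt{\lambda_j}>1$ as $\sigma_1^+\ge\sigma_2^+\ge\cdots$ and the numbers $\sqrt{\lambda_j}<1$ as $\sigma_1^-\le\sigma_2^-\le\cdots$, padding a finite list with ones. Define
\[
D(\lambda)=\sum_jf(\lambda_j),\qquad R(\lambda)=\sum_i(\sigma_i^+-\sigma_i^-)^2 .
\]
We also write $R(W)$ for $W\in\OO(\lambda)$. Note that $B\le R\le2B$.

\begin{theorem}\label{thm:main}
For every spectrum $\lambda$, with limits taken in $[0,\infty]$,
\[
\lim_{\gamma\to0}4\gamma^2\,\MB_\gamma(\OO(\lambda))=D(\lambda),\qquad
\lim_{\gamma\to0}4\gamma^2\,\VC_\gamma(\OO(\lambda))=R(\lambda).
\]
Moreover, there is a deterministic online learner that is given only $\gamma$ and attains the first limit for every $\lambda$.
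\end{theorem}

The constant for $\MB_\gamma$ is half of that in Theorem~\ref{thm:online}. There is no conflict, since the hardest spectra in a ball change with $\gamma$. The idea of the proof is to split each example as $x=a+b$, where $a$ lies in a subspace of moderate dimension and the vectors $b$ are spread over many directions. Then $a^TWa$ is cheap to describe, and $b^TWb$ is usually close to $\|b\|^2$. All the difficulty lies in $a^TWb$, which is controlled by the off-diagonal part of a Cholesky factor of $W$.

Put $g=2\gamma/(1+\gamma^2)$. Since $(1\pm\gamma)^2=(1+\gamma^2)(1\pm g)$, we may rescale the examples so that realizing $(x,y)$ means
\[
y(x^TWx-1)\ge g .
\]
We use this form throughout the section. We need four lemmas, the first of which gives the lower bounds.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(a)] Let $\nu\ge1\ge\mu>0$ and $A=(\sqrt\nu-\sqrt\mu)^2$. Then $\VC_\gamma(\OO(\nu,\mu,1,1,\dots))\ge\lfloor A/g^2-A-\sqrt A\rfloor$.
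\item[(b)] Let $\nu>0$, $g\le1/5$ and $g\le\kappa\le1/2$, and put $\vartheta=3g^2/(2\kappa)$. Then
\[
\MB_\gamma(\OO(\nu,1,1,\dots))\ge\Big\lfloor\frac{f(\nu)-\kappa^2}{c}\Big\rfloor,\qquad
c=\frac{g^2}{1-\vartheta}+\frac{g^4}{(1-\vartheta)^2\kappa^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that the stated number $N$ is positive. Let $e_0,\dots,e_N$ be orthonormal and $t=\sqrt{\nu\mu}$. Given labels $y_i$, put $v=N^{-1/2}\sum_{i\ge1}y_ie_i$. Let $W$ act on $(e_0,v)$ by
\[
\begin{pmatrix}t&\sqrt{At}\\ \sqrt{At}&t+A\end{pmatrix},
\]
whose eigenvalues are $\nu$ and $\mu$, and as the identity on the complement. For $i\ge1$ we have $e_i^TWe_i=r:=1+(t+A-1)/N$, whatever the labels. The vectors $x_i=e_0/\sqrt{2t}+e_i/\sqrt{2r}$ satisfy
\[
x_i^TWx_i=1+y_i\sqrt{A/(Nr)} .
\]
Finally, $t-1\le\sqrt A$ gives $Nr\le A/g^2$.

(b) We may assume $f(\nu)>\kappa^2$. Let $s$ be the sign of $\nu-1$. The adversary builds $W=I+szz^T$ by adding orthogonal pieces to $z$, starting from $\|z\|^2=\kappa$. In each round let
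\[
t=1+s\|z\|^2,\qquad \delta=\frac{g^2t}{t-1-g^2t}.
\]
Since $|t-1|\ge\kappa$, we have $g^2t\le\vartheta|t-1|$. Hence $\delta$ has sign $s$, and $|\delta/t|\le g^2/((1-\vartheta)\kappa)\le1/2$. The adversary takes a unit vector $e$ orthogonal to everything used so far and presents
\[
x=\frac{z}{\|z\|\sqrt{2t}}+\frac{e}{\sqrt{2(1+\delta)}} .
\]
It chooses $y$ opposite to the prediction and replaces $z$ by $z+sy\sqrt{|\delta|}\,e$. All later pieces are orthogonal to $x$, so the final operator has
\[
x^TWx=1+y\sqrt{\frac{(t-1)\delta}{t(1+\delta)}}=1+yg .
\]
The round replaces $t$ by $t+\delta$, and $f(t+\delta)-f(t)=\delta(1-1/t)+f(1+\delta/t)\le c$. Initially $f(t)\le\kappa^2$. After the stated number of rounds we thus have $f(t)\le f(\nu)$, so $\|z\|^2\le|\nu-1|$. One more orthogonal piece makes $\|z\|^2=|\nu-1|$.
\end{proof}

The next lemma is where $D$ and $R$ enter the upper bound. Its bound by $R$ is Rao's inequality~\cite{rao}.

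\begin{lemma}\label{lem:chol}
Let $W\succ0$ differ from $I$ by an operator of finite rank. Let $U$ have orthonormal columns $u_1,\dots,u_m$, and write $U^TWU=L^TL$ with $L$ upper triangular and of positive diagonal. Put
\[
N_{\rm on}=L^{-T}U^TW-\diag(L)U^T,\qquad N_{\rm off}=L^{-T}U^TW(I-UU^T).
\]
Then $\|N_{\rm on}\|_F^2\le D(W)$ and $\|N_{\rm off}\|_F^2\le R(W)$. If $a$ lies in the span of $u_1,\dots,u_j$ and $b$ is orthogonal to that span, then $a^TWb=\ip{LU^Ta}{N_{\rm on}b}$. For $j=m$ the same holds with $N_{\rm off}$.
\end{lemma}
\begin{proof}
The vector $LU^Ta$ is supported on the first $j$ coordinates, and $\diag(L)U^Tb$ on the others. This gives the identities.

For the norms, work in a finite-dimensional space containing the $u_i$ and the range of $W-I$. In a basis extending the $u_i$, write
\[
W=\begin{pmatrix}A&Y^T\\ Y&S\end{pmatrix},\qquad \Sigma=S-YA^{-1}Y^T .
\]
Then $\|N_{\rm off}\|_F^2=\tr S-\tr\Sigma$ and $N_{\rm on}=N_{\rm off}+(L-\diag L)U^T$. Hence
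\[
\|N_{\rm on}\|_F^2=\tr W-\sum_iL_{ii}^2-\tr\Sigma .
\]
The numbers $L_{ii}^2$ and the eigenvalues of $\Sigma$ have product $\det W$. Applying $z\ge1+\log z$ to each of them gives $\|N_{\rm on}\|_F^2\le D(W)$.

For the second bound, replace $W$ by an orthogonal conjugate that maximizes $\tr S-\tr\Sigma$. The lower blocks of $W^{-1}$ are $-\Sigma^{-1}YA^{-1}$ and $\Sigma^{-1}$. For $\Omega=\left(\begin{smallmatrix}0&-Z^T\\ Z&0\end{smallmatrix}\right)$, the derivative of $\tr S-\tr\Sigma$ along $e^{-s\Omega}We^{s\Omega}$ at $s=0$ is therefore $-2\ip{Y-\Sigma YA^{-1}}{Z}$. It vanishes for all $Z$, so $YA=\Sigma Y$.

It follows that $A$ commutes with $Y^TY$. Take a common orthonormal eigenbasis $a_i$, with $Aa_i=t_ia_i$ and $Ya_i=c_ib_i$, where the $b_i$ with $c_i\ne0$ are orthonormal. For these indices $\Sigma b_i=t_ib_i$, so the mutually orthogonal planes spanned by $a_i,b_i$ are invariant under $W$. If $\nu_i\ge\mu_i$ are the eigenvalues on such a plane, then
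\[
\|N_{\rm off}\|_F^2=\sum_i\frac{c_i^2}{t_i}=\sum_i\Big(\nu_i+\mu_i-t_i-\frac{\nu_i\mu_i}{t_i}\Big)\le\sum_i(\sqrt{\nu_i}-\sqrt{\mu_i})^2 .
\]
Now use $\sqrt{\nu_i}-\sqrt{\mu_i}\le(\sqrt{\nu_i}-1)_++(1-\sqrt{\mu_i})_+$ and the rearrangement inequality.
\end{proof}

The subspaces will come from the online PCA procedure of~\cite{bgkl}.

\begin{lemma}\label{lem:pca}
Let $\|x_t\|^2\le2K$ for $t\le T$, and let $\tau>0$. There are orthonormal vectors $u_1,\dots,u_m$, with $m\le2KT/\tau$, such that the following holds. At each time $t$ an initial segment of them is determined by $x_1,\dots,x_{t-1}$. If $V_t$ is its span and $b_t$ is the projection of $x_t$ on $V_t^\perp$, then $\sum_tb_tb_t^T\preceq(\tau+2K)I$.
\end{lemma}
\begin{proof}
Maintain an operator $Z\succeq0$, initially zero. In round $t$ add $b_tb_t^T$ to it. While $Z$ has an eigenvalue $\nu\ge\tau$ with unit eigenvector $u$, append $u$ to the list and subtract $\nu uu^T$ from $Z$. Then $Z$ vanishes on all listed vectors, $\|Z\|<\tau$ after each round, and each removed eigenvalue is at most $\tau+2K$. At the end $\sum_tb_tb_t^T=Z+\sum_i\nu_iu_iu_i^T$, and the terms have orthogonal ranges. This gives the operator bound, and taking traces bounds $m$.
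\end{proof}

A \emph{forecaster} assigns a probability to each label before seeing it, and so assigns a probability $Q$ to the whole label sequence. We use forecasters because averaging $e^{o(T)}$ of them costs only $o(T)$ in $\log Q$. A direct vote among mistake-bounded learners would lose the constant.

\begin{lemma}\label{lem:forecast}
Let $\eta>0$ and $0<\epsilon<1$. Suppose that a real number $\beta_t$ and a vector $\varphi_t$ in the unit ball of a Hilbert space are announced before round $t$. There is a forecaster such that, whenever some $w$ satisfies $y_t(\beta_t+\ip{w}{\varphi_t})\ge\eta$ for all $t\le T$,
\[
\log\big(2^TQ(y_1,\dots,y_T)\big)\ge\frac\epsilon2\Big((1-\epsilon)T-\frac{\|w\|^2}{\eta^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $\xi$ be the centered Gaussian process with $\E\,\xi(\varphi)\xi(\varphi')=\ip{\varphi}{\varphi'}$. Define consistent probabilities by
\[
Q(y_1,\dots,y_t)=\E\prod_{s\le t}\frac{1+y_s\tanh\big(\epsilon\beta_s/\eta+\sqrt\epsilon\,\xi(\varphi_s)\big)}2 .
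\]
Shift $\xi$ by $\sqrt\epsilon\,w/\eta$. The shifted law has relative entropy $\epsilon\|w\|^2/(2\eta^2)$ with respect to the original. The function $\psi(s)=\log(1+\tanh s)=s-\log\cosh s$ is increasing and at least $s-s^2/2$. A change of measure and Jensen's inequality give
\[
\log(2^TQ)\ge\sum_{t\le T}\E\,\psi\big(\epsilon+y_t\sqrt\epsilon\,\xi(\varphi_t)\big)-\frac{\epsilon\|w\|^2}{2\eta^2}
\ge T\Big(\epsilon-\frac{\epsilon^2+\epsilon}2\Big)-\frac{\epsilon\|w\|^2}{2\eta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $g^2\sim4\gamma^2$, we may normalize by $g^2$.

\emph{Lower bounds.} Shattered sets and forced mistakes in orthogonal subspaces add up. Apply Lemma~\ref{lem:lower}(a) to the pairs $((\sigma_i^+)^2,(\sigma_i^-)^2)$, each in its own subspace. This gives $\liminf g^2\VC_\gamma\ge R(\lambda)$. Apply Lemma~\ref{lem:lower}(b) to each $\lambda_j$ with $\kappa=\sqrt g$, so that $c=g^2(1+O(g))$. This gives $\liminf g^2\MB_\gamma\ge D(\lambda)$.

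\emph{Setup for the upper bounds.} We treat two cases together. In the online case $\Lambda_0=D(\lambda)$, and the forecaster sees $x_1,\dots,x_t$ before $y_t$. In the offline case $\Lambda_0=R(\lambda)$, and it sees all the $x_t$ in advance. We may assume $\Lambda_0<\infty$, so that $\sum_j(\lambda_j-1)^2<\infty$.

Fix a rational $\Lambda>\Lambda_0$ and put $T=\lceil\Lambda/g^2\rceil$. Choose an integer $K$ with all $\lambda_j\in[1/K,K]$. Then choose a rational $\epsilon\in(0,1/4)$ and an integer $d$ such that
\begin{equation}\label{eq:par}
(1-\epsilon)\Lambda>(\Lambda_0+2\epsilon^2)\Big(\frac{1+2\epsilon}{1-\epsilon}\Big)^2,\qquad
\Big(\sum_{j>d}(\lambda_j-1)^2\Big)^{1/2}\le\frac{\epsilon^2}{4K}.
\end{equation}
We will construct a forecaster, depending only on $g$ and $(\Lambda,K,\epsilon,d)$, with the following property. For some $c_0>0$ and all small $g$, every sequence realized by a member of $\OO(\lambda)$ has
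\begin{equation}\label{eq:goal}
Q(y_1,\dots,y_T)\ge2^{-T}e^{c_0/g^2}.
\end{equation}
All estimates below are uniform over these sequences and their realizing operators $W$.

\emph{Splitting the examples.} Any $x_t$ with $\|x_t\|^2>2K$ has label $+1$. We shorten it to squared norm $2K$, after which $x_t^TWx_t\ge2$, so it is still realized. Apply Lemma~\ref{lem:pca} with $\tau=g^{-1/2}$, and write $x_t=a_t+b_t$ with $a_t\in V_t$ and $b_t\perp V_t$. Then
\begin{equation}\label{eq:split}
m=O(g^{-3/2}),\qquad \Big\|\sum_tb_tb_t^T\Big\|=O(g^{-1/2}).
\end{equation}
In the offline case, replace every $V_t$ by the span of all the $u_i$. This applies one fixed projection to all the $b_t$, so~\eqref{eq:split} still holds.

\emph{A short description.} Write $W=I+\sum_js_jz_jz_j^T$, with $s_j=\pm1$ and orthogonal $z_j$ of squared norm $|\lambda_j-1|$. For $j\le d$, obtain $\tilde z_j$ from $z_j$ by rounding its coordinates along $u_1,\dots,u_m$ to multiples of $g$. Put
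\[
\widetilde W=I+\sum_{j\le d}s_j\tilde z_j\tilde z_j^T,\qquad E=W-\widetilde W .
\]
We have $\|\tilde z_j-z_j\|\le g\sqrt m=o(1)$. Dropping the terms with $j>d$ increases neither $D$ nor $R$, and rounding moves the remaining eigenvalues by $o(1)$. So for small $g$ we have $\widetilde W\succ0$ and $\|E\|_F\le\epsilon^2/(2K)$. Lemma~\ref{lem:chol} applied to $\widetilde W$ gives $L$ and $N$ with $\|N\|_F^2\le\Lambda_0+\epsilon^2$, where $N$ is $N_{\rm on}$ or $N_{\rm off}$ according to the case.

Call round $t$ \emph{exceptional} if $\sum_{j\le d}\ip{\tilde z_j}{b_t}^2>\epsilon g$. By~\eqref{eq:split} there are $O(g^{-3/2})$ such rounds. The \emph{code} of the sequence consists of the signs $s_1,\dots,s_d$, the rounded coordinates, and the list of exceptional rounds with their labels. All codes lie in a set of size
\[
\exp\big(O(g^{-3/2}\log(1/g))\big)=e^{o(1/g^2)}
\]
that depends only on $g$ and the four parameters.

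\emph{A linear problem.} The code determines $U^T\widetilde WU$. The vector $l_t=LU^Ta_t$ depends only on $a_t$ and on the leading block of this matrix that belongs to $V_t$. We pad $l_t$ with zeros and regard it as an element of $\ell_2$. A forecaster that is given the code can thus compute, before seeing $y_t$,
\[
h_t=\|l_t\|^2+\|b_t\|^2,\qquad \varphi_t=\Big(2\,l_tb_t^T,\ \frac{\epsilon}{2K}\,x_tx_t^T\Big).
\]
Give such pairs the Frobenius inner product, and put $w=(N,\,2KE/\epsilon)$. Then $\|\varphi_t\|\le h_t+\epsilon$ and $\|w\|^2\le\Lambda_0+2\epsilon^2$. By Lemma~\ref{lem:chol},
\[
x_t^TWx_t=h_t+\ip{w}{\varphi_t}+b_t^T(\widetilde W-I)b_t .
\]
In a round that is not exceptional, the last term is at most $\epsilon g$ in absolute value. Since $a_t\perp b_t$, we also have
\[
|\ip{w}{\varphi_t}|\le2|a_t^T(\widetilde W-I)b_t|+\epsilon^2=\epsilon^2+O(\sqrt g).
\]
So for small $g$, in such a round, $h_t>1+\epsilon$ implies $y_t=+1$.

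We now specify an offset and a feature vector for each round. In an exceptional round use the label listed in the code and the zero vector. In any other round use $(1,0)$ if $h_t>1+\epsilon$, and $(h_t-1,\varphi_t)$ otherwise. The features have norm at most $1+2\epsilon$, and $w$ has margin at least $(1-\epsilon)g$ in every round. Divide offsets and features by $1+2\epsilon$ and apply Lemma~\ref{lem:forecast} with $\eta=(1-\epsilon)g/(1+2\epsilon)$. By~\eqref{eq:par}, the forecaster with the correct code has $\log(2^TQ)\ge2c_0/g^2$ for some $c_0>0$.

The same rules define a forecaster for every code, if we use $(0,0)$ whenever the required block is missing or not positive definite. The uniform average of these forecasters over all codes satisfies~\eqref{eq:goal}.

\emph{Conclusion.} If $T$ vectors were shattered, summing the offline form of~\eqref{eq:goal} over their labelings would give total probability greater than $1$. Hence $\VC_\gamma<T$ for small $g$.

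For the online case, enumerate all quadruples $(\Lambda,K,\epsilon,d)$. Let $Q_1,Q_2,\dots$ be the corresponding forecasters, each continued by fair coin flips after its horizon, and let $\bar Q=\sum_i2^{-i}Q_i$. This mixture depends only on $g$. The learner keeps only the rounds on which it made a mistake. It predicts the label that $\bar Q$ considers more likely, given those rounds and the current vector.

After $T$ mistakes, the retained sequence has $\bar Q\le2^{-T}$. But this sequence is realized by $W$. So~\eqref{eq:goal} gives $\bar Q\ge2^{-i}e^{c_0/g^2}2^{-T}$, for an index $i$ that does not depend on $g$. This is a contradiction for small $g$, so the learner makes fewer than $T$ mistakes. Letting $\Lambda$ decrease to $\Lambda_0$ completes the proof.
\end{proof}

\section{Special Cases and Extensions}
We now consider fixed margins, the other losses studied in~\cite{jkdd}, and relative distance constraints.

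\subsection{A Fixed Margin}
At a fixed margin, only the eigenvalues that are visibly different from $1$ matter.

\begin{corollary}\label{cor:fixed}
Let $\gamma\le1/10$, let $\lambda$ be any spectrum, and put $\sigma_j=\sqrt{\lambda_j}$. Then
\begin{align*}
\frac1{32}\sum_{|\sigma_j-1|\ge7\gamma}(\sigma_j-1)^2&\le\gamma^2\,\VC_\gamma(\OO(\lambda))\le4\sum_{|\sigma_j-1|>\gamma/4}(\sigma_j-1)^2,\\
\frac1{32}\sum_{|\sigma_j-1|\ge7\gamma}f(\lambda_j)&\le\gamma^2\,\MB_\gamma(\OO(\lambda))\le4\sum_{|\sigma_j-1|>\gamma/4}f(\lambda_j).
\end{align*}
\end{corollary}
\begin{proof}
Reset to $1$ every $\sigma_j$ within $\gamma/4$ of $1$. Each distance changes by a factor between $1/(1+\gamma/4)$ and $1/(1-\gamma/4)$, so a margin of $\gamma/2$ remains. Theorems~\ref{thm:vc} and~\ref{thm:online} give the upper bounds.

For the lower bounds, note that $g\le2\gamma\le1/5$. If $|\sigma_j-1|\ge7\gamma$, then $f(\lambda_j)\ge(\sigma_j-1)^2\ge12g^2$. Lemma~\ref{lem:lower}(a), applied to $\lambda_j$ and $1$, gives at least $(\sigma_j-1)^2/(2g^2)$ shattered vectors. Lemma~\ref{lem:lower}(b) with $\kappa=g$ has $c\le4g^2$ and gives at least $f(\lambda_j)/(8g^2)$ mistakes. Now sum over $j$.
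\end{proof}

The proof shows that the efficient algorithms of Section~\ref{sec:logdet}, run with margin $\gamma/2$, achieve the corresponding upper bounds without knowing the spectrum.

\subsection{The von Neumann and Frobenius Losses}
Suppose that $\psi(1)=0$ and that, on each class $\OO(\lambda)$, some learner makes at most $(1+o(1))\tr\psi(W)/(4\gamma^2)$ mistakes. Theorem~\ref{thm:main}, applied to spectra with one eigenvalue different from $1$, gives $\psi\ge f$. Thus \emph{LogDet is the pointwise smallest spectral loss that bounds the number of mistakes in this sense}.

The von Neumann loss $\psi(z)=z\log z-z+1$ and the Frobenius loss $\psi(z)=(z-1)^2$ overstate the cost of a large eigenvalue by unbounded factors. They also stay below $1$ on $(0,1)$. By Corollary~\ref{cor:fixed}, the class $\tr\psi(W)\le1$ therefore has an infinite mistake bound for $\gamma\le1/10$. Both losses dominate $(\sqrt z-1)^2$, so this class lies in $\{B\le1\}$ and has VC dimension at most $1/\gamma^2$.

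It follows that no feature map turns $\{B\le1\}$ into a class of linear separators with bounded norms and a positive margin. If one did, the perceptron would make boundedly many mistakes. Theorem~\ref{thm:vc} is thus not a support vector bound for some other kernel.

Finally, $D(\lambda)=R(\lambda)+2\sum_if(\sigma_i^+\sigma_i^-)$. When the limits in Theorem~\ref{thm:main} are finite, they agree exactly when each stretch $\sigma_i^+$ is matched by a contraction $\sigma_i^-=1/\sigma_i^+$.

\subsection{Relative Distance Constraints}
A \emph{comparison} is a pair of difference vectors $(x,z)$. Triplets are a special case. We say that $G$ realizes the label $+1$ if $\|Gx\|>(1+\gamma)\|Gz\|$, and the label $-1$ if $\|Gz\|>(1+\gamma)\|Gx\|$. There is no longer a fixed threshold, but the same quantity governs the VC dimension.

\begin{theorem}\label{thm:rel}
For $\gamma\le1/2$ and $\rho\ge2\gamma$, the class $\|G-I\|_F\le\rho$ has VC dimension $\Theta(\rho^2/\gamma^2)$ for comparisons.
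\end{theorem}

An embedding of $n$ items is a linear map $G$ on $\mathbb R^n$. After replacing $G$ by a small multiple of $(G^TG)^{1/2}$ we have $\|G-I\|_F^2\le n$. So the theorem contains the bound $O(n/\gamma^2)$ of~\cite{aclm}.

As in~\cite{aaefy,aclm}, we combine a random projection with a count of sign patterns. Warren's theorem~\cite{warren} states that $N\ge v$ polynomials of degree at most two in $v$ variables take at most $(8eN/v)^v$ patterns of nonzero signs. The additional step is to confine the free parameters to a subspace of dimension $O(\rho^2)$.

\begin{proof}
The comparisons $(e_i,e_0)$ are shattered by $G=I+2\gamma\sum_{i\ge1}y_ie_ie_i^T$, which gives the lower bound. Now suppose that $N$ comparisons are shattered, and list their $2N$ vectors. Put $j=\lfloor400\rho^2\rfloor$ and $m=\lceil C_0/\gamma^2\rceil$, for a large absolute constant $C_0$. We may assume $N>v:=mj$. Draw the labels $y$ uniformly and let $G$ realize them.

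Among any $j+1$ listed vectors, call $\xi$ bad if its distance from the span of the others exceeds $2\|G\xi\|$. Suppose that $\xi_1,\dots,\xi_b$ are bad. They are linearly independent, and their dual basis in their span satisfies $\|\xi_i^*\|\,\|G\xi_i\|\le1/2$. If $P$ projects on that span, then
\[
b-\rho\sqrt b\le\tr(PG)=\sum_i\ip{\xi_i^*}{G\xi_i}\le b/2 .
\]
Hence $b\le4\rho^2\le(j+1)/100$. By averaging, there is a set $J$ of $j$ listed vectors with the following property. If each listed vector is written as $\xi=a+r$, with $a\in\operatorname{span}J$ and $r\perp J$, then $\|r\|\le2\|G\xi\|$ for at least $99\%$ of them.

Let $\HH_J$ be the span of the residuals $r$. Let $\Pi$ and $\Xi$ be independent standard Gaussian matrices with $m$ rows. Let $M$ be $\Pi G$ restricted to $\operatorname{span}J$, and let $\Gamma$ be $\Pi G+\Xi$ restricted to $\HH_J$. The estimate
\[
e(\xi)=\|Ma+\Gamma r\|^2/m-\|r\|^2
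\]
has mean $\|G\xi\|^2$ and variance $2(\|G\xi\|^2+\|r\|^2)^2/m$. If $\|r\|\le2\|G\xi\|$, Chebyshev's inequality puts it within a factor $1\pm\gamma/2$ of its mean with probability at least $0.99$. Let $\mathcal E$ be the event, determined by $(y,J,\Gamma)$, that \emph{some} $M$ gives $y_i(e(x_i)-e(z_i))>0$ for at least $3N/4$ indices. By Markov's inequality, $\mathcal E$ has probability at least $1/2$.

Compare this with a reference law in which $J$ is uniform, $\Gamma$ has independent $\mathcal N(0,2)$ entries on $\HH_J$, and $y$ is independent of both. The differences $e(x_i)-e(z_i)$ are polynomials of degree at most two in the at most $v$ entries of $M$. By the bounds of Warren and Hoeffding, $\mathcal E$ has reference probability at most $(8eN/v)^ve^{-N/8}$, where the first factor is $1$ if $v=0$.

Let $\sigma_i^2$ be the eigenvalues of $G^TG$ compressed to $\HH_J$. Then $\sum_i(\sigma_i-1)^2\le\rho^2$, and $f((1+\sigma_i^2)/2)\le3(\sigma_i-1)^2$ by~\eqref{eq:f}. The relative entropy of the true law with respect to the reference law is therefore at most
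\[
\log\binom{2N}{j}+\frac m2\,\E\sum_if\Big(\frac{1+\sigma_i^2}2\Big)\le\log\binom{2N}{j}+\frac32m\rho^2 .
\]
The data processing inequality for the event $\mathcal E$ now gives
\[
\frac N8\le v\log\frac{8eN}{v}+2\log\binom{2N}{j}+3m\rho^2+2\log2 .
\]
Since $v$, $j$, $m\rho^2$ and $1$ are all $O(\rho^2/\gamma^2)$, so is $N$.
\end{proof}

\section{Conclusions}
We have determined what it costs to learn a linear transformation of a feature space from pairs separated by a relative margin. Online, the cost of every spectrum is asymptotically its LogDet divergence. For independent data, the cost is the squared distance of the transformation from the identity, up to a factor of at most two that we computed exactly. The LogDet program adapts to this smaller quantity without being told it, and the same quantity gives the size of the basis that the learned kernel needs.

Several questions remain. The learner that attains the exact online constant averages over exponentially many codes. The guarantee for Bregman projections is twice as large, and we do not know whether an efficient learner can close this gap. Our lower bounds allow arbitrary vectors in the feature space, so a particular kernel may admit better rates. Lastly, our guarantees concern pairs and comparisons. It would be useful to have equally sharp results for the nearest neighbor rule built on the learned kernel.

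{\footnotesize
\begin{thebibliography}{99}
\bibitem{acsz} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.
\bibitem{aaefy} N.~Alon, D.~Avdiukhin, D.~Elboim, O.~Fischer and G.~Yaroslavtsev. Optimal sample complexity of contrastive learning. \emph{ICLR}, 2024. arXiv:2312.00379.
\bibitem{ahhm} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{aclm} D.~Arvanitakis, V.~Chatziafratis, Y.~Luo and K.~Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.
\bibitem{bgkl} C.~Boutsidis, D.~Garber, Z.~Karnin and E.~Liberty. Online principal components analysis. \emph{SODA}, 2015.
\bibitem{cgy} Q.~Cao, Z.-C.~Guo and Y.~Ying. Generalization bounds for metric and similarity learning. arXiv:1207.5437, 2012.
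\bibitem{christiano} P.~Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014.
\bibitem{itml} J.~V.~Davis, B.~Kulis, P.~Jain, S.~Sra and I.~S.~Dhillon. Information-theoretic metric learning. \emph{ICML}, 2007.
\bibitem{hu} E.~Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.
\bibitem{jmn} L.~Jain, B.~Mason and R.~Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.
\bibitem{jkdd} P.~Jain, B.~Kulis, J.~V.~Davis and I.~S.~Dhillon. Metric and kernel learning using a linear transformation. arXiv:0910.5932, 2009.
\bibitem{lego} P.~Jain, B.~Kulis, I.~S.~Dhillon and K.~Grauman. Online metric learning and fast similarity search. \emph{NIPS}, 2008.
\bibitem{ksd} B.~Kulis, M.~A.~Sustik and I.~S.~Dhillon. Low-rank kernel learning with Bregman matrix divergences. \emph{JMLR}, 10, 2009.
\bibitem{ls} J.~Langford and J.~Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
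\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{mht} K.~Moridomi, K.~Hatano and E.~Takimoto. Online linear optimization with the log-determinant regularizer. arXiv:1710.10002, 2017.
\bibitem{rao} C.~R.~Rao. The inefficiency of least squares: extensions of the Kantorovich inequality. \emph{Linear Algebra Appl.}, 70, 1985.
\bibitem{pola} S.~Shalev-Shwartz, Y.~Singer and A.~Y.~Ng. Online and batch learning of pseudo-metrics. \emph{ICML}, 2004.
\bibitem{tatli} G.~Tatli, Y.~Chen, B.~Mason, R.~Nowak and R.~K.~Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.
\bibitem{trw} K.~Tsuda, G.~R\"atsch and M.~K.~Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
\bibitem{vapnik} V.~N.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
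\bibitem{vb} N.~Verma and K.~Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729, 2015.
\bibitem{warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\end{thebibliography}}
\end{document}
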